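\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Feedback Embedding: An Exact Conversion of Neural Networks\\ to Binary Networks of Nearly the Same Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any fixed-point feed-forward network can be converted, without data or retraining, into a fully connected network with $\pm1$ weights and sign activations that has nearly the same width and computes exactly the same function. For a network of width $n$ with $a$-bit activations and word length $\beta$, the width of the binary network, or \emph{hyperdimension}, can be taken to be $9na+\beta^{O(1)}$, with depth overhead $\beta^{O(1)}$. At least $na$ is necessary. For ReLU and sign activations, hyperdimension $n^{1+\gamma}\beta^{O(1)}$ suffices with depth overhead $O(1/\gamma)$, and we give a matching lower bound for conversions that treat the rows of a weight matrix separately. No margin, Lipschitz or isometry assumption is needed. By comparison, the random sign embedding behind G-Nets needs a hyperdimension exponential in the number of bits of accuracy, and gate-by-gate simulation needs one quadratic in $n$. Threshold networks with arbitrary real weights convert at hyperdimension $O(n)$, with a total number of weights that is optimal up to logarithms. Finally, at hyperdimension about $n^{3/2}$, the output remains exact with high probability after every weight is flipped with any fixed probability below $1/2$.
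\end{abstract}

\section{Introduction}

A binary neural network has weights in $\{-1,1\}$ and sign activations. Such networks are the natural multi-layer models of hyperdimensional computing (HDC), and they are cheap to run but difficult to train. Aghasi, Marshall, Pourmand and Whiting \cite{gnet} proposed to train a real-valued network instead, and then move the model and the data to the hypercube together. They call this task \emph{bundle embedding}. Two questions motivate their work. Can a binary model be as accurate as a real-valued network? If so, what hyperdimension does it need?

Their answer, for the class of G-Nets, replaces each inner product by the inner product of two random sign embeddings. A layer with $n$ outputs is then reproduced to error $\varepsilon$ at hyperdimension $O(\varepsilon^{-2}n\log n)$, so every further bit of accuracy costs a factor of four. A layer with binary outputs also needs a margin assumption. The bound for several layers covers one activation, assumes nearly isometric layers, and contains a term that does not decrease with the hyperdimension \cite[Theorems 4.1--4.3]{gnet}.

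The other standard route builds the arithmetic out of gates \cite{vardi}. It is exact, but it spends at least one neuron per weight, so a dense layer of width $n$ becomes a layer of width about $n^2$. Polylogarithmic overheads are known when only the weights are binarized \cite{ding,sreenivasan}, or only the activations \cite{stockl}. These two reductions do not combine, since each uses the multi-bit numbers that the other removes. Appendix~\ref{app:overview} reviews this literature.

We prove that weights and activations can be binarized together, with no error and almost no increase in width. Table~\ref{tab} summarizes the results. The main device is a new use of the hyperdimensional embedding. It carries the \emph{thresholds} of $n$ simultaneous searches, in superposition, back to the neurons that perform them. The embedding is inaccurate, but we choose it so that the network can compute its error exactly.

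\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Construction & Hyperdimension & Depth per layer & Guarantee\\
\midrule
Sign embedding \cite{gnet} & $O(\varepsilon^{-2}n\log n)$ & $2$ & error $\varepsilon$ for one G-Net layer\\
One multiplier per weight & $n^2\beta^{O(1)}$ & $O(1)$ & exact on all inputs\\
Theorem \ref{thm:trade} & $n^{1+\gamma}\beta^{O(1)}$ & $O(1/\gamma)$ & exact on all inputs\\
Theorem \ref{thm:trade} & $n\beta^{O(1)}$ & $O(1+\log n/\log\beta)$ & exact on all inputs\\
Theorem \ref{thm:linear} & $9na+\beta^{O(1)}$ & $\beta^{O(1)}$ & exact on all inputs\\
Corollary \ref{cor:robust} & $n^{3/2}(\beta+\log L)^{O(1)}$ & $O(1+\log n/\log\beta)$ & exact w.h.p.\ under $49\%$ flips\\
\bottomrule
\end{tabular}
\caption{Conversions of a network of width $n$ and depth $L$ with $a$-bit activations and word length $\beta$. The last five rows are stated for ReLU or sign activations, and $0<\gamma\le1$.}\label{tab}
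\end{table}

Section~\ref{sec:problem} states the exact form of the bundle embedding problem, and Section~\ref{sec:idea} presents the feedback embedding. Section~\ref{sec:networks} converts whole networks and gives lower bounds. Section~\ref{sec:flips} adds tolerance to bit flips, and Section~\ref{sec:discussion} discusses consequences and limitations. The proofs are in the Appendix.

\paragraph{Notations.} We write $\log$ for the binary logarithm, $[P]$ for the indicator of a statement $P$, and $\|A\|$ for the spectral norm. Scalar functions act on vectors entry by entry, and $\sign(0)=1$. A Rademacher matrix has independent uniform $\pm1$ entries. For a power of two $m$, $H_m$ is the Sylvester--Hadamard matrix, so $H_mH_m^\top=mI$ and $H_{mm'}=H_m\otimes H_{m'}$. The letters $c$ and $C$ denote positive constants that may change between statements.

\section{Exact Bundle Embedding Problem}\label{sec:problem}

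Our target model has no zero weights, no biases and no skip connections.

\begin{definition}[Binary network]
A binary network of depth $D$ is given by matrices $B_t\in\{-1,1\}^{N_t\times N_{t-1}}$. It maps $y_0\in\{-1,1\}^{N_0}$ to $y_D$, where $y_t=\sign(B_ty_{t-1})$. Its hyperdimension is $\max_{0\le t\le D}N_t$.
\end{definition}

In all our constructions, $y_0$ lists the input bits as signs, each repeated a fixed number of times, followed by entries equal to $1$. The output bits are read from fixed coordinates of $y_D$. Thus no computation is hidden in an encoder or decoder. It is convenient to design such networks in an intermediate model.

\begin{definition}[Unit circuit]
A unit circuit is an acyclic circuit on $\{0,1\}$ with gates $[\sum_j a_jv_j\ge\theta]$, where the $v_j$ are distinct earlier nodes, $a_j\in\{-1,0,1\}$ and $\theta\in\R$. Its size is the number of inputs and gates. It is layered of width $m$ if its nodes form layers of at most $m$ nodes, and each gate reads only the preceding layer.
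\end{definition}

\begin{lemma}\label{lem:compile}
A unit circuit of depth $D$ that has size at most $m$, or is layered of width $m$, is computed by a binary network of depth $D$ with exactly $4m+1$ neurons in every layer.
\end{lemma}

Adding $k$ integers of $k$ bits, and multiplying, comparing or selecting among such integers, can be done by majority circuits of constant depth and size $k^{O(1)}$ \cite{csv}. After duplicating gates to remove parallel wires, these are unit circuits. We call these operations \emph{local arithmetic}. We can afford them only when $k$ is much smaller than $n$.

\begin{definition}[Primal network]\label{def:primal}
Let $n\ge2$ and $a,b\ge1$, and call $\beta=a+b+\lceil\log n\rceil+1$ the word length. A primal network of depth $L$ computes $x_\ell=\sigma_\ell(W_\ell x_{\ell-1})$ for $\ell=1,\dots,L$. Each $x_\ell$ has at most $n$ entries, all in $\{0,\dots,2^a-1\}$. Each $W_\ell$ is an integer matrix with entries of absolute value below $2^b$. Each output of $\sigma_\ell$ is a function of at most two of its arguments, computed from their $\beta$-bit representations by a unit circuit of depth at most $h$ and size at most $\beta^{c_0}$.
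\end{definition}

The exponent $c_0$ is fixed, constants may depend on it, and we take $1\le h\le\beta^{c_0}$. The definition describes fixed-point inference with exact accumulation. Biases, offsets for signed values, rescaling and rounding are all part of $\sigma_\ell$. For ReLU and sign we have $h=O(1)$, and any activation evaluated by a polynomial-time algorithm is allowed. The second argument accommodates gating and normalization. For example, a fixed-point G-Net layer is two primal layers. The first appends the squares $x_j^2$ to $x$. The second forms $Wx$ and $\|x\|_2^2$, and applies the arcsine activation to $(Wx)_i/\|x\|_2$.

The \emph{exact bundle embedding problem} asks for a binary network that maps $x_0$ to $x_L$ for every input, with hyperdimension close to $n$ and depth close to $L$.

\section{Feedback Embedding Main Idea}\label{sec:idea}

After splitting weights and activations into bit planes, the task is to compute $z=Av$ in binary, for $A\in\{-1,1\}^{n\times n}$ and $v\in\{0,1\}^n$. A neuron with weights $a_i$ receives $z_i$ exactly, but emits only one bit. A search over thresholds would find $z_i$ with $O(\log n)$ comparisons. However, $z_i$ typically has size $\sqrt n$, and forming an adjustable threshold of that size from unit weights takes about $\sqrt n$ neurons. Private thresholds therefore cost $n^{3/2}$ neurons in the typical case and $n^2$ in the worst case.

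The rows can instead share these neurons. A dense sign matrix applied to one hypervector moves all $n$ thresholds by about $\sqrt n$ at once. To move them in a direction $q$, we embed $q$ as a quantized version $u$ of $S^\top q$ and feed back $Su$, much as an embedded G-Net layer would apply the identity matrix. The following lemma gives a matrix $S$ that works for every bounded $q$ and has a fast transform.

\begin{lemma}\label{lem:frame}
Let $k$ be a power of two, $\tau$ a positive integer and $T=32\tau^2$. Let $S=[\Xi_1H_k,\dots,\Xi_TH_k]\in\{-1,1\}^{k\times Tk}$, where the $\Xi_t$ are diagonal with independent uniform signs. Then $SS^\top=TkI$, and with probability at least $1-(2/e)^k$,
\begin{equation}\label{eq:flat}
\dist\bigl(k^{-1/2}S^\top q,\ [-\tau,\tau]^{Tk}\bigr)\le\sqrt{Tk}/\tau\qquad\text{for all } q\in[-1,1]^k,
\end{equation}
where $\dist$ is the Euclidean distance.
\end{lemma}

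Smaller blocks give smaller steps, so a sequence of block sizes supplies a dynamic range of $\sqrt n$ without any large weight. For a positive integer $\lambda$, define the quantizer
\begin{equation}\label{eq:quant}
Q_\lambda(s)=\max\{-\lambda,\min\{\lambda,\lfloor s\rfloor\}\}=-\lambda+\sum_{l=-\lambda+1}^{\lambda}[s\ge l].
\end{equation}

\begin{definition}[Feedback embedding]\label{def:feedback}
Let $K\ge2$ be a power of two, $m=K^{2d}$, $\tau\ge2K$ an integer, $T=32\tau^2$ and $\Lambda_j=\tau TK^j$. For $1\le j\le d$, let $S_j\in\{-1,0,1\}^{m\times Tm}$ be block diagonal, with blocks that satisfy \eqref{eq:flat} for $k=K^{2j}$. Given $z\in\Z^m$, set $r_d=z$, and for $j=d,\dots,1$ put
\begin{equation}\label{eq:loop}
g_j=Q_\tau(\tau r_j/\Lambda_j),\qquad u_j=Q_{\tau^2}(K^{-j}S_j^\top g_j),\qquad r_{j-1}=r_j-S_ju_j .
\end{equation}
\end{definition}

The residuals $r_j$ are never stored. They exist only as pre-activations. Each round shrinks the range of most entries by a factor $K$, until $r_0$ is small enough to read directly. The identity $z=r_0+\sum_jS_ju_j$ is exact however inaccurate the $u_j$ are, and fast Hadamard transforms evaluate it.

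\begin{proposition}\label{prop:readout}
In the setting of Definition~\ref{def:feedback}, let $A\in\{-1,0,1\}^{m\times n}$ with $n\le m$. There is a unit circuit of size $m(d\tau)^{O(1)}$ and depth $O(d)$ that, given $v\in\{0,1\}^n$, outputs for each $i$ either the exact value $(Av)_i$ or an erasure symbol. For every $v$, at most $16dK^2m/\tau^2$ of the coordinates with $|(Av)_i|\le\tau T\sqrt m$ are erased. Each gate depends on at most one row of $A$.
\end{proposition}

Two further steps remove the exceptions. We write the weight matrix as a sum of two uniformly random matrices modulo $2^\beta$. Every bit plane is then a Rademacher matrix, which has few large outputs on any input. We also encode the matrix with a sparse erasure code, so that the network can fill in the missing coordinates.

\begin{theorem}\label{thm:mult}
Let $W$ and $x$ range over matrices and vectors as in Definition~\ref{def:primal}, and let $K\ge\beta$. For each $W$ there are unit circuits of size at most $nK^C$ and depth at most $C(1+\log n/\log K)$ of the following two kinds.
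\begin{itemize}
\item[(a)] A circuit that computes $Wx$ in binary for every $x$.
\item[(b)] A random circuit that, for each $x$, computes $Wx$ with probability at least $1-n2^{-K}$. Each gate depends on at most one row of $W$, and the random seed determines which.
\end{itemize}
\end{theorem}

\section{Exact Conversion of Networks}\label{sec:networks}

Since each layer is reproduced exactly, there is no error to accumulate, and the hyperdimension does not depend on $L$.

\begin{theorem}\label{thm:trade}
For every primal network and every $K\ge\beta$, there is a binary network that agrees with it on all inputs and has
\[
\text{hyperdimension}\le nK^C,\qquad \text{depth}\le CL\Bigl(h+\frac{\log n}{\log K}\Bigr).
\]
A randomized algorithm constructs it from the primal network in time polynomial in $n$, $K$ and $L$, with probability at least $0.99$.
\end{theorem}

The choices $K=\max\{\beta,n^{\gamma/C}\}$ and $K=\beta$ give the corresponding rows of Table~\ref{tab}. With more depth, the hyperdimension drops to a constant multiple of the number of bits in one primal activation vector.

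\begin{theorem}\label{thm:linear}
Every primal network agrees on all inputs with a binary network of hyperdimension at most $9na+\beta^C$ and depth at most $L\beta^C$.
\end{theorem}

The identity layer takes $2^{na}$ distinct values, so it needs hyperdimension at least $na$. Theorem~\ref{thm:linear} is therefore optimal up to a factor of $10$ whenever $\beta^C\le na$. For real-valued networks, it makes the dependence on the accuracy logarithmic.

\begin{corollary}\label{cor:real}
Consider a real ReLU network of width $n$ and depth $L$, without biases and with $\|W_\ell\|\le1$. Let $0<\varepsilon<1/2$ and $\lambda=\log(nL/\varepsilon)$. There is a binary network of hyperdimension $O(n\lambda+\lambda^C)$ and depth $O(L\lambda^C)$ that, given the input rounded to $O(\lambda)$ bits, returns the output to Euclidean error $\varepsilon$ on the whole unit ball. For the identity map, hyperdimension $n\log(1/\varepsilon)$ is necessary.
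\end{corollary}

Other norms are covered by rescaling, which replaces $\varepsilon$ by $\varepsilon/\prod_\ell\|W_\ell\|$. When the primal activations are already binary, the precision of the weights does not affect the hyperdimension at all.

\begin{theorem}\label{thm:threshold}
Consider a threshold network $x_\ell=[W_\ell x_{\ell-1}+\theta_\ell\ge0]$ of width $n$ and depth $L$ on Boolean inputs.
\begin{itemize}
\item[(a)] Suppose its weights and biases are integers of absolute value below $2^b$. Then it agrees on all inputs with a binary network of hyperdimension $9n+O(\log^Cn)$ and depth $O(Lb\log^Cn)$, which has $O(Ln^2b\log^Cn)$ weights. For arbitrary real weights and biases, the same holds with $b=O(n\log n)$.
\item[(b)] For $b\le n/2$, some such network with $L=1$ cannot be computed by any binary network with fewer than $cn^2b$ weights.
\end{itemize}
\end{theorem}

In the hard-sign limit, the hidden TASU layers of \cite{gnet} are threshold layers. For a layer with margin $\ell_{\min}$, the hyperdimension obtained there is $O(n\log^3n/(\varepsilon^2\ell_{\min}^2))$. Theorem~\ref{thm:threshold} gives $O(n)$ with no error and no margin. A margin only shortens the network, since it allows the weights to be rounded to $b=O(\log(n/\ell_{\min}))$ bits.

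\subsection{Optimality of the Depth}

The sign embedding of \cite{gnet} converts each row of $W$ separately, and so does Theorem~\ref{thm:mult}(b). For this class of conversions, the depth overhead $\log n/\log K$ cannot be improved.

\begin{definition}
A randomized map from matrices $W$ to binary networks is a row-wise conversion if the random seed alone determines the layer sizes, an arbitrary input encoder, an arbitrary output decoder, and an owner $i\in\{1,\dots,n\}$ for each non-input neuron. The weights of a neuron may depend on $W$ only through the row that owns it.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $N\ge n$. Suppose a row-wise conversion has depth $D$ and hyperdimension at most $N$, and that it returns $Wx$ with probability at least $2/3$ for each $W\in\{0,1\}^{n\times n}$ and $x\in\{0,1\}^n$. Then
\[
ND\log^2N\ \ge\ c\,n^{1+1/(4D+4)}.
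\]
\end{theorem}

In particular, if $N\le nK^{C}$ with $\log n\le K\le n$, then $D=\Omega(\log n/\log K)$. Together with Theorem~\ref{thm:mult}(b), this shows that for large constant $D$ the least hyperdimension of a row-wise conversion is $n^{1+\Theta(1/D)}$. The proof combines rational approximation with a recent theorem of Wunderlich \cite{wunderlich}.

\section{Robustness to Bit Flips}\label{sec:flips}

The experiments of \cite{gnet} show that embedded G-Nets keep much of their accuracy when their weights are flipped at random. The networks of Section~\ref{sec:networks} do not have this property, since their pre-activations can equal $\pm1$. Suppose each neuron of a network of width $M$ is repeated $r$ times. The signal is then of order $r$ and the noise is of order $\sqrt{Mr}$, so repetition alone asks for width about $M^2$.

We use only about $\sqrt M$ copies. Each copy is then correct with advantage about $M^{-1/4}$. The majority of the copies is correct, but a noisy dense neuron cannot compute that majority directly. A Rademacher sign embedding followed by its transpose can, and it does so for all $M$ groups at once. The embedding thus serves as a restoring organ in the sense of von Neumann \cite{vonneumann}.

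\begin{theorem}\label{thm:robust}
Let $0\le p<1/2$, $\rho=1-2p$ and $0<\eta<1$. Consider a binary network of depth $D$ with the same odd number $M$ of neurons in every layer. Put $\lambda=10\ln(MD/\eta)$ and assume $M\ge(500\lambda/\rho)^2$. There is a random binary network of depth $3D$ and hyperdimension at most $1000\lambda\rho^{-3}M^{3/2}$ with the following property. If all its weights are flipped independently with probability $p$, then on each input it returns the output of the original network with probability at least $1-\eta$.
\end{theorem}

\begin{corollary}\label{cor:robust}
Let $K\ge\max\{\beta,1/\rho,\log(L/\eta)\}$. Every primal network has a random binary conversion of hyperdimension at most $n^{3/2}K^C$ and depth at most $CL(h+\log n/\log K)$. After flips at rate $p$, it returns the exact primal output on each input with probability at least $1-\eta$.
\end{corollary}

\section{Concluding Discussion}\label{sec:discussion}

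\paragraph{Consequences for Training.} The conversion is exact and runs in polynomial time. Hence any accuracy guarantee for an algorithm that outputs a fixed-point network also holds for an algorithm that outputs a binary network, whose width and depth are larger by factors $\beta^{O(1)}$. Up to these factors, the restriction to $\pm1$ weights and sign activations loses nothing in expressive power or in learnability.

\paragraph{Consequences for Threshold Circuits.} Apply Theorem~\ref{thm:mult}(a) to each level of a constant-depth threshold circuit with $s$ inputs and gates and with $b$-bit weights. For every fixed $\gamma>0$, this gives an equivalent constant-depth unit circuit of size $O(s^{1+\gamma}b^{C})$. Large weights and parallel wires therefore save few gates when $b=s^{o(1)}$.

\paragraph{Limitations.} The results are asymptotic. We have not optimized the exponent $C$, and we make no claim that the construction outperforms G-Nets at practical sizes. Layers are treated as dense, so the weight sharing of a convolution is not preserved. Theorem~\ref{thm:lower} covers only row-wise conversions, and its randomized form relies on the preprint \cite{wunderlich}. The guarantee under bit flips holds for each input separately, and we do not prove that the exponent $3/2$ is necessary.

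\appendix
\section*{Appendix}

\section{An Overview of Related Simulations}\label{app:overview}

\textbf{Binary and quantized networks.} Fully connected binary networks are universal, by constructions of exponential width \cite{yayla}. Quantized or binary weights cost polylogarithmic overhead when the activations are real \cite{ding,sreenivasan}. Conversely, a real activation can be replaced by a short sequence of spikes when the weights are real \cite{stockl}. G-Nets \cite{gnet} binarize both and are the closest earlier work.

\textbf{Threshold circuits.} Large weights can be removed with one extra layer and a polynomial increase in size \cite{ghr}; see \cite{kilic} for small-weight constructions of particular functions. Arithmetic and ReLU networks have threshold circuits of polynomial size \cite{csv,vardi,parekh}. Extracting the digits of a sum by successive comparisons is classical when large weights are available \cite{srk}. Our contribution is to perform $n$ such extractions with unit weights and nearly $n$ gates in total.

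\textbf{Borrowed tools.} Adaptive thresholds give exponential error decay in one-bit sensing \cite{baraniuk}. Clipping frame coefficients and iterating on the residual is the method of Lyubarskii and Vershynin \cite{lv}, and randomized Hadamard matrices are used as in \cite{ailon}. Splitting a matrix into two random shares is the self-reduction of \cite{blr}. Encoding a matrix so that its products are codewords goes back to \cite{huang}, and we use the peeling decoder of \cite{luby}. The rational approximation argument in Appendix~\ref{app:lower} follows \cite{brs,fr}.

\textbf{Fault tolerance.} Repetition and restoration originate with von Neumann \cite{vonneumann}. Recent versions for neural networks \cite{zlokapa,norton} allow absent connections. In a fully connected binary network every neuron receives noise from the entire preceding layer, which is the difficulty addressed by Theorem~\ref{thm:robust}.

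\section{Proof of Lemma \ref{lem:compile}}

A circuit of size at most $m$ becomes layered of width $m$ if layer $t$ holds the inputs and all gates of depth at most $t$. Pad each layer to exactly $m$ nodes with nodes equal to $1$. Represent a layer $v\in\{0,1\}^m$ by two copies of each $s_j=2v_j-1$, followed by $2m+1$ entries equal to $1$.

Consider a gate with coefficients $a_j$. Give the two copies of $s_j$ the weights $(1,1)$, $(1,-1)$ or $(-1,-1)$ according as $a_j=1$, $0$ or $-1$. Their total contribution is $Z=2\sum_ja_js_j$, an even integer in $[-2m,2m]$. The gate fires exactly when $Z\ge\theta'$, for some even $\theta'\in[-2m,2m+2]$. The constant entries can contribute any odd integer in $[-2m-1,2m+1]$, and we choose $1-\theta'$. The sign of the sum is then the value of the gate. The constants of the next layer are gates that always fire. \qed

\section{Proof of Lemma \ref{lem:frame}}

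We have $SS^\top=\sum_t\Xi_tH_kH_k^\top\Xi_t=TkI$. The left side of \eqref{eq:flat} is convex in $q$, so it suffices to treat $q\in\{-1,1\}^k$. Fix such a $q$, and let $\xi\in\{-1,1\}^{Tk}$ list the diagonal entries of the $\Xi_t$. The vector $w=k^{-1/2}S^\top q$ is the image of $\xi$ under an orthogonal map. Hence $f(\xi)=\dist(w,[-\tau,\tau]^{Tk})$ is convex and $1$-Lipschitz.

Each $w_l$ is a Rademacher sum of variance $1$, so $\EE w_l^4\le3$. Since $(|w_l|-\tau)_+\le w_l^2/(4\tau)$,
\[
\EE f\le\frac{\sqrt{3Tk}}{4\tau}\le\frac{\sqrt{Tk}}{2\tau}.
\]
Convex $1$-Lipschitz functions of independent signs satisfy $\PP\{f>\EE f+t\}\le e^{-t^2/8}$ \cite[Theorem 6.10]{blm}. For $t=\sqrt{Tk}/(2\tau)=\sqrt{8k}$ this probability is at most $e^{-k}$. A union bound over the $2^k$ choices of $q$ finishes the proof. \qed

\section{Proof of Proposition \ref{prop:readout}}

Run the iteration \eqref{eq:loop} with $z=Av$.

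\paragraph{Step 1. One round contracts most coordinates.} Put $w=K^{-j}S_j^\top g_j$. The vector $g_j/\tau$ lies in $[-1,1]^m$. Applying \eqref{eq:flat} in each block and summing squares gives $\dist(w,[-\tau^2,\tau^2]^{Tm})\le\sqrt{Tm}$. The quantizer differs from clipping by at most $1$ in each entry, so $\|u_j-w\|_2\le2\sqrt{Tm}$.

Since $S_jS_j^\top=TK^{2j}I$, we have $S_jw=\Lambda_jg_j/\tau$ and $\|S_j\|=\sqrt T K^j$. Therefore
\[
r_{j-1}=\Bigl(r_j-\frac{\Lambda_j}{\tau}g_j\Bigr)-e,\qquad e=S_j(u_j-w),\qquad \|e\|_2\le\frac{2\sqrt m\,\Lambda_j}{\tau}.
\]
If $|r_{j,i}|\le\Lambda_j$, then the $i$-th entry of the first term has absolute value at most $\Lambda_j/\tau\le\Lambda_{j-1}/2$. The number of $i$ with $|e_i|>\Lambda_{j-1}/2$ is at most $4\|e\|_2^2/\Lambda_{j-1}^2\le16K^2m/\tau^2$. Outside this set, $|r_{j,i}|\le\Lambda_j$ implies $|r_{j-1,i}|\le\Lambda_{j-1}$.

Now $\Lambda_d=\tau T\sqrt m$. So all but at most $16dK^2m/\tau^2$ of the coordinates with $|z_i|\le\tau T\sqrt m$ satisfy $|r_{0,i}|\le\Lambda_0$.

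\paragraph{Step 2. The iteration has unit weights.} Store each entry of $g_j$ and $u_j$ by its indicators in \eqref{eq:quant}, with one gate per indicator. Each entry of $r_j=Av-\sum_{l>j}S_lu_l$ is an affine function of $v$ and the indicators of $u_{j+1},\dots,u_d$, with coefficients in $\{-1,0,1\}$. So each indicator of $g_j$ is a single unit gate, and it involves one row of $A$. Likewise, each indicator of $u_j$ is a single unit gate on the indicators of $g_j$, and it does not involve $A$. A round thus has depth two and $(2\tau+2\tau^2T)m$ gates.

One more layer computes the indicators of $Q_{\Lambda_0+1}(r_0)$. If the $i$-th value lies in $[-\Lambda_0,\Lambda_0]$, it equals the integer $r_{0,i}$. Otherwise we erase coordinate $i$. Step 1 bounds the number of erasures.

\paragraph{Step 3. Exact reconstruction.} Convert the stored values to binary by adding their indicators. Each block of $S_ju_j$ has the form $\sum_{t\le T}\Xi_tH_{K^{2j}}u^{(t)}$, where the $u^{(t)}$ are subvectors of $u_j$. The matrix $H_{K^{2j}}=H_K^{\otimes2j}$ is a product of $2j$ matrices $I\otimes H_K\otimes I$, each with $K$ nonzero entries per row. So all these transforms are evaluated in at most $2d$ parallel stages, with at most $2d^2Tm$ signed sums of $K$ integers in total.

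For each unerased $i$, one further signed sum of $dT+1$ integers gives $z_i=r_{0,i}+\sum_j(S_ju_j)_i$. All these integers have $O(d\log\tau)$ bits. Each sum is therefore local arithmetic of size $(d\tau)^{O(1)}$ and constant depth, and none of them involves $A$. \qed

\section{Proof of Theorem \ref{thm:mult}}

\subsection{Auxiliary Lemma}

\begin{lemma}\label{lem:code}
Let $K\ge16$ be a power of two and $m=K^{2d}\le2^{K/2}$ with $d\ge2$. Let $n\le m/2$ and $\beta\le K$. There are a matrix $\Gamma\in\Z^{m\times n}$ and a unit circuit of size $mK^{O(1)}$ and depth $O(d)$ with the following property. For every $z\in\Z^n$, the circuit recovers $z\bmod2^\beta$ from $\Gamma z\bmod2^\beta$ with any set of at most $m/(64K^2)$ coordinates erased.
\end{lemma}

\begin{proof}
Take $K^2$ independent uniform partitions of $\{1,\dots,m\}$ into groups of size $2K^2$. There are $m/2$ groups in all. Call an element of a set $U$ \emph{stuck} if each of its $K^2$ groups contains another element of $U$. We claim that, with probability at least $1-2^{2-K/2}$, every nonempty $U$ with $|U|\le m/(64K^2)$ has fewer than $|U|/K$ stuck elements.

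Fix $U'\subseteq U$ with $|U|=k$ and $|U'|=k'\ge k/K$. Generate one partition by placing the elements of $U$ in random free slots, one at a time, with those of $U'$ last. A placement is a \emph{collision} if it enters a group that is already occupied. Given the past, this has probability at most $2K^2k/(m-k)\le1/16$.

Suppose that no element of $U'$ ends up as the only element of $U$ in its group. Then every group first entered by an element of $U'$ later receives a collision from $U'$. So at least $k'/2$ elements of $U'$ collide, which has probability at most $2^{k'}16^{-k'/2}=2^{-k'}$. Hence all of $U'$ is stuck with probability at most $2^{-K^2k'}\le2^{-Kk}$. There are at most $(2m)^k\le2^{(K/2+1)k}$ pairs $(U,U')$ with $|U|=k$. Summing over $k\ge1$ proves the claim.

Let $P\in\{0,1\}^{(m/2)\times m}$ be the incidence matrix of the groups. Let the columns of $G$ be a basis of the lattice $\{y\in\Z^m:Py=0\}$. There are at least $m/2$ of them. They are independent modulo $2$: if $G\xi$ is even for an integer vector $\xi$, then $G\xi/2$ lies in the lattice, so $\xi$ is even. Thus some maximal square submatrix of $G$ has odd determinant. Multiply $G$ on the right by the inverse of this submatrix modulo $2^\beta$, and keep $n$ columns. The result $\Gamma$ satisfies $P\Gamma=0$, and $n$ of its rows form the identity modulo $2^\beta$.

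The entries of $\Gamma z$ in each group sum to zero. In one decoding round, each erased coordinate that is the only erased member of one of its groups is recovered from that group. For each coordinate, this is local arithmetic on $2K^4$ words and flags. Only the stuck elements of the erased set remain, so no erasures are left after $2d$ rounds. The identity rows then give $z\bmod2^\beta$.
\end{proof}

\subsection{Proof of the Main Theorem}

\paragraph{Step 1. Parameters.} Pad $W$ to an $n\times n$ matrix. Replace $K$ by a power of two in $[64K,128K]$, which affects only the constants. Let $d\ge2$ be minimal with $m=K^{2d}\ge2n$. Then $m\le2nK^4$ and $d=O(1+\log n/\log K)$. Moreover, $\log m\le K/64+4\log K\le K/2$, and in particular $d\le K$. Set $\tau=K^5$. Fix the matrices $S_j$ from Lemma~\ref{lem:frame} and $\Gamma$ from Lemma~\ref{lem:code}.

\paragraph{Step 2. Random shares.} Let $V_1$ be uniform in $\{0,\dots,2^\beta-1\}^{m\times n}$, and put $V_2=(\Gamma W-V_1)\bmod2^\beta$. Each share is uniformly distributed. With $J$ the all-ones matrix, write
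\[
V_s=\sum_{k=0}^{\beta-1}2^k\,\frac{A_{s,k}+J}{2},\qquad s=1,2.
\]
Then each $A_{s,k}$ is a Rademacher matrix.

For an $m\times n$ Rademacher matrix $A$, the norm $\|A\|$ is at most twice the maximum of $y^\top Ay'$ over $1/4$-nets of the two unit spheres. The nets have at most $9^m$ points each. Hoeffding's inequality therefore gives $\PP\{\|A\|>8\sqrt m\}\le9^{2m}e^{-8m}\le e^{-3m}$. So with probability at least $1-2\beta e^{-3m}$, all the $A_{s,k}$ have norm at most $8\sqrt m$. Fix such shares. For every $v\in\{0,1\}^n$ we then have $\|A_{s,k}v\|_2^2\le64m^2$. Hence at most $64m/(\tau T)^2\le m/\tau^2$ entries of $A_{s,k}v$ exceed $\tau T\sqrt m$ in absolute value.

\paragraph{Step 3. Readout and decoding.} Write $x=\sum_{l<a}2^lv_l$ with $v_l\in\{0,1\}^n$. Apply Proposition~\ref{prop:readout} in parallel to all $2\beta a$ products $A_{s,k}v_l$, and erase a coordinate if any of these circuits erases it. For every $x$, the number of erased coordinates is at most
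\begin{equation}\label{eq:erasures}
2\beta a\,\frac{(16dK^2+1)m}{\tau^2}\le\frac{34m}{K^5}\le\frac{m}{64K^2}.
\end{equation}
A $K$-ary tree of adders counts the ones in each $v_l$ in depth $O(d)$, which gives $Jv_l$. On each unerased coordinate, local arithmetic now evaluates
\[
\sum_{s,k,l}2^{k+l}\,\frac{A_{s,k}v_l+Jv_l}{2}=(V_1+V_2)x\equiv\Gamma Wx\pmod{2^\beta}.
\]
Lemma~\ref{lem:code} recovers $Wx\bmod2^\beta$. The entries of $Wx$ have absolute value below $2^{\beta-1}$, so this is $Wx$ in two's complement. The total size is $mK^{O(1)}=nK^{O(1)}$ and the depth is $O(d)$. This proves (a).

\paragraph{Step 4. The row-wise version.} For (b), replace $\Gamma$ by the $0/1$ matrix that places the $n$ rows of $W$ at uniformly random distinct positions among $m$, and leave the shares random. Each row of a share, and hence each gate, now depends on at most one row of $W$.

Fix $x$. Each share, taken alone, is independent of the positions, and it determines the coordinates erased by its own readouts. By \eqref{eq:erasures} there are at most $m/64$ of these, unless one of its norm bounds fails. So a given row of $W$ is erased with probability at most $2(1/64+\beta e^{-3m})\le1/2$. Run $K$ independent copies in parallel, and select an unerased value for each row. The failure probability is at most $n2^{-K}$. \qed

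\section{Proof of Theorems \ref{thm:trade} and \ref{thm:linear}}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
For each primal layer, follow the circuit of Theorem~\ref{thm:mult}(a) by the activation circuits. The result has size $nK^{O(1)}$ and depth $O(h+\log n/\log K)$. Make each of these $L$ circuits layered, concatenate them, and apply Lemma~\ref{lem:compile}.

The matrices $S_j$ and the partitions are sampled once and reused in every layer. With the enlarged value $K\ge64$, they fail with probability at most $d(2/e)^{K^2}+2^{2-K/2}<0.001$. The matrix $\Gamma$ is found by integer linear algebra. The norm bounds on the shares can be checked in polynomial time, and the shares resampled when they fail.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
We build a layered unit circuit with two registers of $na$ bits, for the input and the output of the current primal layer, and a workspace. Register bits are copied forward by single gates.

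Split the inputs and the outputs of the layer into blocks of size at most $k$. An output block depends on at most $2k$ rows of $W_\ell$. Treat the output blocks one after another. For each, pass through the input blocks in turn. Multiply the input block by the corresponding submatrix, using Theorem~\ref{thm:mult}(a) with $K=\beta+1$, and add the result to $2k$ accumulators of $\beta$ bits. After the last input block, apply the activations and write the values to the output register.

The workspace needs at most $k\beta^{C_1}$ nodes, for an integer constant $C_1$. Choose $k=\lceil n/(4\beta^{C_1})\rceil$. There are then at most $(4\beta^{C_1})^2$ pairs of blocks, so the depth per primal layer is $\beta^{O(1)}$. The width is at most $2na+n/4+\beta^{C_1}$. Lemma~\ref{lem:compile} gives hyperdimension at most $9na+4\beta^{C_1}+1$.
\end{proof}

\section{Proof of Corollary \ref{cor:real}}

Let $\delta$ be the largest power of two that is at most $\varepsilon/(3Ln^{3/2})$. Round the weights, the input and all activations to multiples of $\delta$, and clip the activations to $[-1,1]$. This gives a primal network with $a,b,\beta=O(\lambda)$.

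The true activations lie in the unit ball, so clipping does not increase the error. Rounding changes $W_\ell$ by at most $n\delta$ in spectral norm, and the clipped activations have norm at most $\sqrt n$. The Euclidean errors therefore satisfy $e_0\le\sqrt n\,\delta$ and $e_\ell\le e_{\ell-1}+n^{3/2}\delta+\sqrt n\,\delta$. Hence $e_L\le\varepsilon$, and Theorem~\ref{thm:linear} applies.

For the identity map, the at most $2^N$ outputs of a network of hyperdimension $N$ must cover the unit ball to within $\varepsilon$. Comparing volumes gives $2^N\ge\varepsilon^{-n}$. \qed

\section{Proof of Theorem \ref{thm:threshold}}

\paragraph{Part (a).} For one layer, write $W=\sum_{k<b}2^kW^{(k)}$ and $\theta=\sum_{k<b}2^k\theta^{(k)}$ with digits in $\{-1,0,1\}$. Define carry vectors by
\[
u_0=0,\qquad u_{k+1}=\bigl\lfloor(u_k+W^{(k)}x+\theta^{(k)})/2\bigr\rfloor .
\]
By induction, $\|u_k\|_\infty\le n+1$ and $u_k=\lfloor2^{-k}\sum_{j<k}2^j(W^{(j)}x+\theta^{(j)})\rfloor$. Hence $[Wx+\theta\ge0]=[u_b\ge0]$.

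Use the block construction from the proof of Theorem~\ref{thm:linear}. For each output block, perform the $b$ carry updates in sequence, computing the relevant entries of $W^{(k)}x$ one input block at a time. Every number involved has $O(\log n)$ bits, whatever the value of $b$. The hyperdimension is thus $9n+O(\log^Cn)$, and the depth per layer is $O(b\log^Cn)$.

Every threshold function of $n$ Boolean variables has integer weights and bias of absolute value $2^{O(n\log n)}$ \cite{muroga}. This gives the statement for real weights.

\paragraph{Part (b).} For integers $0\le w_j<2^b$, consider the neuron
\[
\Bigl[\ \sum_{j\le n/2}w_jx_j\ \ge\ \sum_{k<b}2^kx_{n-k}\Bigr].
\]
Setting a single $x_j$ on the left to $1$ and varying the right side determines $w_j$. So layers of $n$ such neurons compute $2^{nb\lfloor n/2\rfloor}$ different functions.

A binary network is described by listing its weights and marking each as ending a row, ending a layer, or neither. There are therefore at most $6^{P+1}$ networks with at most $P$ weights. With the input and output conventions fixed in advance, some layer needs $P\ge cn^2b$. \qed

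\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the following result.

\begin{lemma}[Theorem 1.2 of \cite{wunderlich}]\label{lem:ip}
There is $c>0$ such that the following holds for all sufficiently large $n$. Let $B$ be an integer matrix without zero entries, indexed by $w,x\in\{0,1\}^n$. If $\sign B(w,x)=(-1)^{\langle w,x\rangle}$ on at least two thirds of the entries, then
\[
\log(2+\rank B)\,\log\bigl(2+\max_{w,x}|B(w,x)|\bigr)\ge c\sqrt n .
\]
\end{lemma}

\paragraph{Step 1. Isolating one row.} Fix a seed for which the conversion succeeds on at least two thirds of all pairs $(W,x)$. Some row $i$ owns at most $m=\lfloor ND/n\rfloor$ neurons, and $m\ge1$. Fix the other rows so that the conversion still succeeds on two thirds of the pairs $(w,x)$, where $w$ is row $i$. Let $F(w,x)=1$ if the $i$-th decoded value is even, and $F(w,x)=-1$ otherwise. Then $F$ agrees with $(-1)^{\langle w,x\rangle}$ on at least two thirds of the entries. Call the neurons owned by row $i$ \emph{active}.

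Say that a sign matrix has \emph{cost} at most $s$ if it is the sign of an integer matrix without zeros whose rank and largest absolute entry are both at most $2^s$. For an assignment $\omega$ of signs to the active neurons in layers $1,\dots,t$, let $F_\omega(w,x)$ be the result when those neurons are overwritten by $\omega$. Put
\[
u=\lceil\log(2N+1)\rceil,\qquad s_t=m\,\bigl(3m(u+1)^2\bigr)^{D-t}.
\]
We show by downward induction on $t$ that $F_\omega$ has cost at most $s_t$. For $t=D$, the matrix $F_\omega$ depends only on $x$, so it has rank one.

\paragraph{Step 2. Removing one layer.} Let $\omega$ assign the active neurons in layers $1,\dots,t-1$. The output $y(x)$ of layer $t-1$ then depends only on $x$. For an active neuron $j$ of layer $t$ with weights $a_j(w)$, put $Z_j(w,x)=2\langle a_j(w),y(x)\rangle+1$. The neuron outputs $\sign Z_j$, and $1\le|Z_j|\le2^u$. Define
\[
\Phi(z)=\prod_{k=0}^{u}(z+2^k)^{2s_t}.
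\]
For $1\le z\le2^u$, every ratio $|2^k-z|/(2^k+z)$ is at most $1$, and at least one is at most $1/3$. So $0\le\Phi(-z)\le9^{-s_t}\Phi(z)$.

For each assignment $\zeta$ of the active neurons of layer $t$, let $B_{\omega\zeta}$ be the integer matrix given by the induction hypothesis. With entrywise products, set
\[
B_\omega=\sum_\zeta B_{\omega\zeta}\prod_j\Phi(\zeta_jZ_j).
\]
At a given entry, let $\Pi=\prod_j\Phi(|Z_j|)>0$. The term with $\zeta_j=\sign Z_j$ for all $j$ has sign $F_\omega$ and absolute value at least $\Pi$. The other terms total at most $2^m2^{s_t}9^{-s_t}\Pi<\Pi$ in absolute value, since $m\le s_t$. Hence $B_\omega$ has no zeros and $\sign B_\omega=F_\omega$.

Each factor $\pm Z_j+2^k$ has rank at most $N+1\le2^{u+1}$ and entries of absolute value at most $2^{u+1}$. Each term has at most $2ms_t(u+1)$ such factors. Rank and largest entry are both subadditive, and both are submultiplicative under entrywise products. So the cost of $F_\omega$ is at most $m+s_t+2ms_t(u+1)^2\le s_{t-1}$.

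\paragraph{Step 3. Conclusion.} The matrix $F$ has cost at most $s_0\le(3m(u+1)^2)^{D+1}$. Lemma~\ref{lem:ip} gives $(s_0+1)^2\ge c\sqrt n$. It follows that $m\log^2N\ge c'n^{1/(4D+4)}$, and $m\le ND/n$ gives the theorem. \qed

\medskip
For conversions that never err, Lemma~\ref{lem:ip} can be replaced by Forster's bound $\rank B\ge2^{n/2}$ \cite{forster}. The exponent $1/(4D+4)$ then improves to $1/(D+1)$.

\section{Proof of Theorem \ref{thm:robust}}

\subsection{Auxiliary Lemma}

The following dither makes the mean response of a sign neuron linear, even though the dither weights are flipped too.

\begin{lemma}\label{lem:dither}
Let $k$ be odd. Draw $\theta$ uniformly from $[0,1]$, draw $k$ independent signs equal to $1$ with probability $\theta$, and flip each with probability $p$. Let $U$ be their sum. For every even integer $s$ with $|s|\le\rho k/2$,
\[
\Bigl|\EE\sign(s+U)-\frac{s}{\rho(k+1)}\Bigr|\le ke^{-\rho^2k/8}.
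\]
\end{lemma}

\begin{proof}
After the flips, the success probability $p+\rho\theta$ is uniform on $[p,1-p]$. So $U$ is symmetric, and
\[
\PP\{U=2j-k\}=\frac1\rho\int_p^{1-p}\binom kj t^j(1-t)^{k-j}\,dt .
\]
The integral over $[0,1]$ equals $1/(k+1)$. If $|2j-k|\le\rho k/2$ and $t\notin[p,1-p]$, then $|t-j/k|\ge\rho/4$, so the integrand is at most $e^{-\rho^2k/8}$ by Hoeffding's inequality. For such $j$, the probability is thus within $\rho^{-1}e^{-\rho^2k/8}$ of $1/(\rho(k+1))$. By symmetry, $\EE\sign(s+U)=\sign(s)\PP\{|U|<|s|\}$, and exactly $|s|$ odd integers have absolute value below $|s|$.
\end{proof}

\subsection{Proof of the Main Theorem}

Put $r=\lceil400\lambda\rho^{-3}\sqrt M\rceil$ and $N=2Mr+1$. Let $k$ be the least odd integer that is at least $4r\sqrt{M\lambda}/\rho$. The assumption on $M$ gives
\[
\rho^2r\le M,\qquad k+1\le5r\sqrt{M\lambda}/\rho\le Mr,\qquad N\le3M^3,\qquad e^\lambda\ge10N^2 .
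\]
Also $N\le1000\lambda\rho^{-3}M^{3/2}$.

Every layer of the new network has $Mr$ \emph{working} neurons and a \emph{pool} of $Mr+1$ neurons that should equal $1$. All weights not specified below are independent uniform signs. Such a weight contributes an independent uniform sign to the pre-activation, whatever it multiplies. A pool neuron has weight $1$ on every neuron of the preceding pool. If that pool is correct, then by Hoeffding's inequality the neuron errs with probability at most $e^{-\rho^2Mr/4}\le e^{-\lambda}$.

We replace each original layer $y'=\sign(By)$ by three layers. Assume that the working neurons hold $r$ correct copies of each $y_j$, as they do at the input.

\paragraph{Step 1. Weak computation.} For each $i$, take $r$ neurons with weight $B_{ij}$ on every copy of $y_j$. Let $X$ be the pre-activation of one of them after the flips. Since $M$ is odd, $|(By)_i|\ge1$. So $y'_iX$ is a sum of $N$ independent signs, with mean at least $\rho r$. Because of the uniform weights on the pool, its variance $\sigma^2$ lies in $[Mr,3Mr]$. In particular $\rho r\le\sigma$.

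A standard normal variable has absolute value at most $t$ with probability at least $t/2$, for $0\le t\le1$. Since $N$ is odd, $X\ne0$. The Berry--Esseen theorem therefore gives
\[
\EE[y'_i\sign X]\ \ge\ \frac{\rho r}{2\sigma}-\frac4\sigma\ \ge\ \mu:=\frac\rho7\sqrt{\frac rM}.
\]
Let $v_i$ be the sum of the outputs of these $r$ independent neurons. Then $y'_iv_i\ge r\mu/2$, except with probability $e^{-r\mu^2/8}\le e^{-\lambda}$. Condition on an output of this layer for which the inequality holds for all $i$ and the pool is correct.

\paragraph{Step 2. Rademacher embedding.} Let $R$ be a fresh $Mr\times M$ Rademacher matrix. Working neuron $j$ of the second layer has weight $R_{ji}$ on all $r$ neurons of group $i$. On $k$ of the pool neurons, it has its own independent dither from Lemma~\ref{lem:dither}. Its output is $o_j=\sign(s+U)$, where
\[
s=\sum_{i=1}^MR_{ji}X_i+Y .
\]
Here $X_i$ is the sum of group $i$ after the flips, so $|X_i|\le r$ and $\EE X_i=\rho v_i$. The term $Y$ is a sum of $Mr+1-k$ uniform signs. All these variables are independent.

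The integer $s$ is even, $|s|\le N$, and $\EE[R_{ji}s]=\rho v_i$. Given the $X_i$, it is a Rademacher sum of variance at most $2Mr^2$. Hence
\[
\PP\{|s|>\rho k/2\}\le2\exp\Bigl(-\frac{\rho^2k^2}{16Mr^2}\Bigr)\le2e^{-\lambda}.
\]
We apply Lemma~\ref{lem:dither} on the complementary event. Since $\rho^2k/8\ge\lambda$, this gives
\[
\Bigl|\EE[R_{ji}o_j]-\frac{v_i}{k+1}\Bigr|\le ke^{-\lambda}+2(1+N)e^{-\lambda}\le5Ne^{-\lambda}\le\frac1{2N}.
\]
Since $y'_iv_i$ is a positive integer and $k+1\le N$, the error is at most half of the main term. Therefore
\[
y'_i\,\EE[R_{ji}o_j]\ \ge\ \frac{r\mu}{4(k+1)}\ \ge\ \nu:=\frac{\rho\mu}{20\sqrt{M\lambda}} .
\]

\paragraph{Step 3. Restoration.} For each $i$, take $r$ neurons with weight $R_{ji}$ on $o_j$. For fixed $i$, the products $R_{ji}o_j$ are independent across $j$. So after the flips, $y'_i$ times the pre-activation of such a neuron is a sum of $N$ independent signs with mean at least $\rho Mr\nu$. By Hoeffding's inequality, the neuron differs from $y'_i$ with probability at most
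\[
\exp\Bigl(-\frac{\rho^2Mr\nu^2}{6}\Bigr)=\exp\Bigl(-\frac{\rho^6r^2}{117600\,M\lambda}\Bigr)\le e^{-\lambda}.
\]
If none of these neurons errs, the working neurons hold $r$ correct copies of each $y'_i$, and the induction continues.

Each original layer contributes at most $3N$ bad events, each of probability at most $e^{-\lambda}$. The total failure probability is at most $3NDe^{-\lambda}\le\eta$. \qed

\section{Proof of Corollary \ref{cor:robust}}

Take the layered unit circuit from the proof of Theorem~\ref{thm:trade}, and let $D$ be its depth. Apply Lemma~\ref{lem:compile} with $m=n\lceil K\rceil^{C_1}$, for a large integer constant $C_1$. Every layer then has the odd number $M=4m+1$ of neurons. We have $\lambda=10\ln(MD/\eta)=O(C_1K)$ and $1/\rho\le K$, so $M\ge(500\lambda/\rho)^2$ once $C_1$ is large enough. Theorem~\ref{thm:robust} gives depth $3D$ and hyperdimension $n^{3/2}K^{O(1)}$. \qed

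\end{document}
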